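# Constant Regret of Perturbed Posted Prices in Online Packing: A Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

Kerimov and Qian (2026) showed that their Perturbed Posted Price mechanism (`PPP`) has constant regret in online packing, where single-minded buyers have private types drawn independently from a known finite distribution. Their proof tracks optimal allocations of a regularized linear program, compensates a hindsight benchmark for disagreements, and invokes the Lipschitz theorem of Mangasarian and Shiau.

We give a short, self-contained proof that works only with prices. Its main step adds the first-order optimality conditions of the posted price and a hindsight price, along a direction taken from a fixed finite list. We obtain the regret bound $\epsilon+r_{\max}(4/p_{\min}+16n\kappa^2/p_{\min}^2)$. Here $\epsilon$ is the regularization budget, $n$ is the number of types, $r_{\max}$ is the largest value, $p_{\min}>0$ is the smallest type probability, and $\kappa$ depends only on the consumption matrix. The bound holds for every horizon, initial inventory, and tie-breaking rule, and it implies the original theorem.

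## 1 Introduction

A planner has a fixed stock of resources and meets $T$ buyers one at a time. Each buyer wants one bundle. The planner knows the distribution of buyer types but cannot see the type of the buyer in front of her, so she posts prices and lets the buyer decide. Her regret is the expected welfare she loses relative to the best allocation in hindsight.

### 1.1 The guarantee and its original proof

With finitely many observable types, regret can be bounded independently of the horizon (Arlotto and Gurvich 2019, Bumpensanti and Wang 2020, Vera and Banerjee 2021). Conventional bid prices need no observation of types, but they can lose order $\sqrt T$ (Jasin and Kumar 2013). Kerimov and Qian (2026, Theorem 1) obtain bounded regret with private types. Their mechanism `PPP` posts a dual solution of an $\ell_1$-regularized fluid problem, together with a small reward for randomizing.

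Their proof, the only earlier one we know, passes from prices to allocations. Strong duality converts the buyer's choice into a statement about an optimal fluid allocation. The theorem of Mangasarian and Shiau (1987) transfers that statement to an optimal hindsight allocation. Further estimates handle the regularization penalty, the movement of its center, and the cost of each disagreement. Hoeffding's inequality then counts the disagreements.

### 1.2 Why comparing prices suffices: kinks

Consider their example with one resource and two equally likely types, with values $2$ and $1$. Let $0<\alpha<1/2$ be the regularization coefficient. In the dual objective, regularization replaces the kink at price $1$ by two kinks, at $1-\alpha$ and $1+\alpha$.

Suppose a low type buys when $t$ periods remain. The posted price is then below $1+\alpha$, which requires at least $3t/4$ units of inventory. Now recompute the price in hindsight for the buyers who come after her. It can exceed $1+\alpha$ only if at least $3t/4-1$ of them are high types, whereas about $t/2$ are expected. So unless demand deviates by order $t$, the sale is within $\alpha$ of being profitable at the hindsight price.

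This reasoning mentions no optimal allocation. Our proof carries it out for any number of resources.

### 1.3 Proof and contributions

We prove the theorem for the same mechanism and under the same assumptions: finitely many single-minded types, arriving independently from a known distribution. There are three steps.

1. **Crossing a kink requires a large demand error.** If a type's surpluses at the posted and hindsight prices lie on opposite sides of a kink, then the realized remaining demand is far from its mean, or few periods remain (Lemma 2).
2. **Without a crossing, a period costs at most $\alpha=\epsilon/T$.** Hence the loss on every sample path is at most $\epsilon+r_{\max}\tau$, where $\tau$ is the length of a final segment determined by the arrivals alone (Proposition 1).
3. **The final segment is short.** A second-moment calculation bounds $\mathbb E[\tau]$ (Proposition 2).

The main simplification is in the first step. Comparing the two prices uses only the *signs* of certain linear forms in their difference. There are finitely many sign patterns, so the difference can be replaced by a vector from a fixed finite list. This observation takes the place of the Lipschitz theorem.

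The proof needs no strong duality, no sensitivity theorem, no exponential concentration inequality, and no bound on the cost of a single disagreement. The only fact it takes from linear programming is that a feasible, bounded program attains its optimum. We treat the online packing theorem only, and not the matching extension outlined by Kerimov and Qian.

### 1.4 Other related work

**Hindsight benchmarks.** Telescoping a hindsight value along the policy's own inventory path is the idea behind the compensated coupling of Vera and Banerjee (2021). Li and Zhang (2026) recently combined it with the Mangasarian–Shiau theorem to analyze a first-order policy for observed types. Measuring each period's loss at a hindsight dual price is familiar from work on continuous valuations (Bray 2025, Jiang et al. 2025, Chen and Wang 2025). The theme that losses can be confined to the end of the horizon appears in Banerjee and Freund (2025).

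**Sensitivity of linear programs.** Sign-consistent directions are a classical tool for proximity bounds of the type introduced by Hoffman (1952). See Rockafellar (1969), Cook et al. (1986), and the survey of Ekbatani et al. (2021). Lemma 2 belongs to this tradition. It is short because it concerns a single kink and never constructs a nearby optimal solution.

**Random walks.** The second-moment calculation in Proposition 2 is Kingman's (1962) bound for the single-server queue. We reproduce its proof.

**Notation.** We write $[n]=\{1,\dots,n\}$ and $q^+=\max\{q,0\}$. The $j$th unit vector is $\mathbf e_j$, and vector inequalities are componentwise.

## 2 Model

We use the online packing model of Kerimov and Qian (2026). Periods run from $t=T$ down to $t=1$.

### 2.1 Model primitives

**Resources.** There are $m$ resources. The inventory at the start of period $t$ is $\mathbf b_t\in\mathbb Z_+^m$, with $\mathbf b_T=\mathbf b$, and it is never replenished.

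**Buyers and arrivals.** A buyer of type $j\in[n]$ has value $r_j\ge0$ for one bundle, which consumes $\mathbf a_j\in\mathbb Z_+^m\setminus\{\mathbf 0\}$. She has value $0$ for the empty bundle and $-\infty$ for any other. The private types $j_T,\dots,j_1$ are independent with known distribution $\mathbf p$. Set

$$A=[\mathbf a_1\cdots\mathbf a_n],\qquad d=\max_j\|\mathbf a_j\|_1,\qquad r_{\max}=\max_j r_j,\qquad p_{\min}=\min_j p_j>0.$$

### 2.2 Posted prices with a payment adjustment

At prices $\boldsymbol\lambda\in\mathbb R_+^m$, the surplus of type $j$ is

$$q_j(\boldsymbol\lambda)=r_j-\mathbf a_j^\top\boldsymbol\lambda .$$

In period $t$ the planner posts prices $\boldsymbol\lambda_t$ and an adjustment function $y$. If $\mathbf a_{j_t}\le\mathbf b_t$, the buyer chooses a purchase probability $\delta\in[0,1]$ that maximizes $\delta\,q_{j_t}(\boldsymbol\lambda_t)+y(\delta)$. Otherwise $\delta=0$. The purchase indicator is $X_t\sim\mathrm{Bernoulli}(\delta)$, and $\mathbf b_{t-1}=\mathbf b_t-X_t\mathbf a_{j_t}$.

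### 2.3 Optimality criterion

For a type sequence $\omega=(j_T,\dots,j_1)$, the hindsight first-best is

$$\mathrm{SW}^{\mathrm{FB}}(\omega)=\max\Big\{\sum_{t=1}^T r_{j_t}x_t:\ \mathbf x\in\{0,1\}^T,\ \sum_{t=1}^T x_t\mathbf a_{j_t}\le\mathbf b\Big\}.$$

Payments are transfers, so the regret is $\mathrm{Reg}=\mathbb E\big[\mathrm{SW}^{\mathrm{FB}}(\omega)-\sum_{t}r_{j_t}X_t\big]$.

## 3 Perturbed Posted Price for Online Packing

Fix $\epsilon>0$ and put $\alpha=\epsilon/T$.

### 3.1 The regularized dual problem

For an inventory $\mathbf b\in\mathbb R_+^m$ and a demand vector $\mathbf u\in\mathbb R_+^n$, Kerimov and Qian define their prices as the minimizers over $\boldsymbol\lambda\in\mathbb R_+^m$ of

$$\mathbf b^\top\boldsymbol\lambda+\sum_{k\in[n]}\max_{0\le z\le u_k}\Big\{q_k(\boldsymbol\lambda)z-\alpha\Big|z-\frac{u_k}2\Big|\Big\}.$$

Each inner maximum is attained at $0$, $u_k/2$, or $u_k$. Adding the constant $\alpha\|\mathbf u\|_1/2$ therefore turns the objective into

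$$L(\boldsymbol\lambda;\mathbf b,\mathbf u)=\mathbf b^\top\boldsymbol\lambda+\sum_{k\in[n]}u_k\,\phi\big(q_k(\boldsymbol\lambda)\big),\qquad \phi(q)=\max\Big\{0,\frac{q+\alpha}2,q\Big\}.$$

The function $\phi$ is convex. Its slopes are $0$, $1/2$, and $1$, its kinks are at $-\alpha$ and $\alpha$, and

$$q^+\le\phi(q)\le q^++\alpha .\tag{1}$$

All minimizations of $L$ are over $\mathbb R_+^m$. A minimizer exists, since this is a feasible linear program whose objective is nonnegative.

### 3.2 The mechanism and its guarantee

**Mechanism 1 (`PPP`, Kerimov and Qian 2026).** In period $t$, post any minimizer $\boldsymbol\lambda_t$ of $L(\cdot\,;\mathbf b_t,t\mathbf p)$ and the adjustment

$$y(\delta)=\frac\alpha2\Big(\frac12-\Big|\delta-\frac12\Big|\Big).$$

The buyer selects any best response.

We need only the following part of their description of best responses.

**Lemma 1 (Buyer's choice).** *If $\mathbf a_{j_t}\le\mathbf b_t$, then*

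$$X_t=1\implies q_{j_t}(\boldsymbol\lambda_t)>-\alpha,\qquad X_t=0\implies q_{j_t}(\boldsymbol\lambda_t)<\alpha .$$

*Proof of Lemma 1.* The slopes of $y$ are $\pm\alpha/2$. If the surplus is at most $-\alpha$, the buyer's utility strictly decreases in $\delta$, so $\delta=0$. If the surplus is at least $\alpha$, her utility strictly increases, so $\delta=1$. $\square$

The *sign pattern* of $\mathbf h\in\mathbb R^m$ is the list of signs, each $+$, $0$, or $-$, of the entries of $(\mathbf h,A^\top\mathbf h)$. Choose one vector for each pattern that occurs, and let $H$ be the resulting finite set. Define

$$\kappa=\max\left\{\frac{|\mathbf a_k^\top\mathbf h|}{|\mathbf a_j^\top\mathbf h|}:\ \mathbf h\in H,\ j,k\in[n],\ \mathbf a_j^\top\mathbf h\ne0\right\}.\tag{2}$$

Then $1\le\kappa<\infty$, and $\kappa$ depends only on $A$.

**Theorem 1 (Constant regret of `PPP`).** *In the model of Section 2, for every $T$, $\mathbf b$, and $\epsilon>0$, and under any selection of dual minimizers and best responses,*

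$$\mathrm{Reg}(\mathtt{PPP})\le\epsilon+r_{\max}\Big(\frac4{p_{\min}}+\frac{16n\kappa^2}{p_{\min}^2}\Big).\tag{3}$$

*In particular,*

$$\mathrm{Reg}(\mathtt{PPP})\le\epsilon+\Big(dr_{\max}+\frac\epsilon2\Big)\Big(5n+16(\kappa+1)^2n^3\sum_{j\in[n]}\frac1{p_j^2}\Big).\tag{4}$$

Theorem 1 of Kerimov and Qian (2026) asserts (4) for some finite $\kappa$ depending only on $A$. Their proof obtains such a constant from the Lipschitz theorem, while ours is given by (2).

### 3.3 Analysis

We first compare two prices. In the application, $\boldsymbol\lambda$ is the posted price and $\boldsymbol\mu$ is a hindsight price computed after the current buyer leaves.

**Lemma 2 (Crossing a kink).** *Let $\mathbf b\in\mathbb R^m_+$, $\mathbf u,\mathbf w\in\mathbb R_+^n$, $j\in[n]$, and $x\in\{0,1\}$, with $x\mathbf a_j\le\mathbf b$ and $w_j\ge1$. Let $\boldsymbol\lambda$ minimize $L(\cdot\,;\mathbf b,\mathbf u)$, and let $\boldsymbol\mu$ minimize $L(\cdot\,;\mathbf b-x\mathbf a_j,\mathbf w-\mathbf e_j)$. If a kink of $\phi$ lies strictly between $q_j(\boldsymbol\lambda)$ and $q_j(\boldsymbol\mu)$, then*

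$$u_j\le2+2\kappa\|\mathbf w-\mathbf u\|_1 .$$

*Proof of Lemma 2.* Take $\mathbf h\in H$ with the sign pattern of $\boldsymbol\mu-\boldsymbol\lambda$, and put $c_k=\mathbf a_k^\top\mathbf h$. Then $c_k$ has the sign of $q_k(\boldsymbol\lambda)-q_k(\boldsymbol\mu)$. In particular, $c_j\ne0$.

For small $\theta>0$, both $\boldsymbol\lambda+\theta\mathbf h$ and $\boldsymbol\mu-\theta\mathbf h$ are nonnegative, because $h_i<0$ forces $\lambda_i>0$ and $h_i>0$ forces $\mu_i>0$. When $c_k\neq0$, these two moves push $q_k(\boldsymbol\lambda)$ and $q_k(\boldsymbol\mu)$ toward each other. Let $g_k,g_k'\in[0,1]$ be the one-sided slopes of $\phi$ at $q_k(\boldsymbol\lambda)$ and $q_k(\boldsymbol\mu)$, respectively, each taken on the side facing the other point. Set $g_k=g_k'=0$ when $c_k=0$.

Neither move can lower its objective, so the two directional derivatives satisfy

$$\mathbf b^\top\mathbf h-\sum_k u_kc_kg_k\ge0,\qquad -\mathbf b^\top\mathbf h+xc_j+\sum_k w_kc_kg_k'-c_jg_j'\ge0 .$$

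Adding these inequalities, rearranging, and using $|c_k|\le\kappa|c_j|$ gives

$$\sum_k u_kc_k(g_k-g_k')\ \le\ (x-g_j')c_j+\sum_k(w_k-u_k)c_kg_k'\ \le\ |c_j|\big(1+\kappa\|\mathbf w-\mathbf u\|_1\big).$$

Every term on the left is nonnegative because $\phi$ is convex. The $j$th term is at least $u_j|c_j|/2$, because the slope jumps by $1/2$ at the kink. Dividing by $|c_j|/2$ proves the lemma. $\square$

Let $\boldsymbol\Gamma(t)=\sum_{s=1}^t\mathbf e_{j_s}$ count the types of the last $t$ buyers. Define $\tau$ as the largest $t\in\{0,\dots,T\}$ such that

$$tp_{\min}\le2+2\kappa\|\boldsymbol\Gamma(t)-t\mathbf p\|_1 .\tag{5}$$

It exists because $t=0$ satisfies (5).

**Proposition 1 (Pathwise loss).** *On every sample path,*

$$\mathrm{SW}^{\mathrm{FB}}(\omega)-\sum_{t=1}^T r_{j_t}X_t\le\epsilon+r_{\max}\tau .$$

*Proof of Proposition 1.* Let $W_t=\min L(\cdot\,;\mathbf b_t,\boldsymbol\Gamma(t))$. For any feasible hindsight allocation $\mathbf x$ and any $\boldsymbol\lambda\ge\mathbf 0$, (1) gives

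$$\sum_t r_{j_t}x_t\le\mathbf b^\top\boldsymbol\lambda+\sum_t x_t\,q_{j_t}(\boldsymbol\lambda)\le L(\boldsymbol\lambda;\mathbf b,\boldsymbol\Gamma(T)).$$

Hence $\mathrm{SW}^{\mathrm{FB}}(\omega)\le W_T$. Evaluating $L$ at the zero price and using (1) also gives $W_\tau\le(r_{\max}+\alpha)\tau$.

Fix $t>\tau$ and write $j=j_t$. Let $\boldsymbol\mu$ attain $W_{t-1}$, and put $q=q_j(\boldsymbol\mu)$. We claim that

$$X_t=1\implies q\ge-\alpha,\qquad X_t=0\implies q\le\alpha .\tag{6}$$

Suppose first that $\mathbf a_j\le\mathbf b_t$. If (6) fails, Lemma 1 places a kink strictly between $q_j(\boldsymbol\lambda_t)$ and $q$. Lemma 2, applied at inventory $\mathbf b_t$ with $\mathbf u=t\mathbf p$, $\mathbf w=\boldsymbol\Gamma(t)$, and $x=X_t$, then gives (5). This contradicts $t>\tau$.

Suppose instead that $a_{i,j}>b_{i,t}$ for some resource $i$, so that $X_t=0$. Since (5) fails, $\Gamma_j(t)\ge tp_j-\|\boldsymbol\Gamma(t)-t\mathbf p\|_1>2$, and so $\Gamma_j(t-1)\ge1$. If $q>\alpha$, raising $\mu_i$ slightly changes $L(\cdot\,;\mathbf b_{t-1},\boldsymbol\Gamma(t-1))$ at rate at most $b_{i,t}-a_{i,j}\Gamma_j(t-1)<0$. This contradicts the optimality of $\boldsymbol\mu$, and (6) is proved.

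We have $\phi(q)-q\le\alpha$ for $q\ge-\alpha$, and $\phi(q)\le\alpha$ for $q\le\alpha$. So (6) yields $\phi(q)-X_tq\le\alpha$. Evaluating the period-$t$ objective at $\boldsymbol\mu$,

$$W_t\le W_{t-1}+X_t\mathbf a_j^\top\boldsymbol\mu+\phi(q)=W_{t-1}+r_jX_t+\big(\phi(q)-X_tq\big)\le W_{t-1}+r_jX_t+\alpha .$$

Summing over $t>\tau$ gives

$$\mathrm{SW}^{\mathrm{FB}}(\omega)-\sum_{t>\tau}r_{j_t}X_t\le(r_{\max}+\alpha)\tau+\alpha(T-\tau)=\epsilon+r_{\max}\tau .$$

The welfare earned in the last $\tau$ periods is nonnegative, so the proposition follows. $\square$

Only the final estimate uses the distribution of the arrivals.

**Proposition 2 (Length of the final segment).** *We have $\mathbb E[\tau]\le4/p_{\min}+16n\kappa^2/p_{\min}^2$.*

*Proof of Proposition 2.* We begin with Kingman's argument. Let $\xi_1,\xi_2,\dots$ be bounded i.i.d. variables with negative mean, and let $M=\max_{0\le t\le T}(\xi_1+\dots+\xi_t)$. Let $M'$ be the same maximum for the shifted sequence $\xi_2,\xi_3,\dots$. Then $M'$ has the law of $M$, is independent of $\xi_1$, and satisfies $0\le M\le(\xi_1+M')^+$. Squaring and taking expectations gives $\mathbb E[M^2]\le\mathbb E[\xi_1^2]+2\,\mathbb E[\xi_1]\,\mathbb E[M]+\mathbb E[M^2]$, that is,

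$$\mathbb E[M]\le\frac{\mathbb E[\xi_1^2]}{2\,|\mathbb E[\xi_1]|}.\tag{7}$$

Put $\eta=p_{\min}/(4\kappa)\le1$. For each $k\in[n]$ and each sign, apply (7) to

$$\xi_s=\pm\big(\mathbb 1\{j_s=k\}-p_k\big)-\eta p_k .$$

These variables have mean $-\eta p_k$ and second moment $p_k(1-p_k)+\eta^2p_k^2\le p_k$. Each of the $2n$ maxima therefore has mean at most $1/(2\eta)$. Their sum $Z$ satisfies $\mathbb E[Z]\le n/\eta$ and

$$\|\boldsymbol\Gamma(t)-t\mathbf p\|_1\le Z+\eta t\qquad\text{for all }0\le t\le T.$$

At $t=\tau$, inequality (5) now gives $\tau p_{\min}\le2+2\kappa Z+\tau p_{\min}/2$. Thus $\tau\le(4+4\kappa Z)/p_{\min}$, and taking expectations proves the bound. $\square$

*Proof of Theorem 1.* Propositions 1 and 2 give (3). Inequality (4) follows from $d\ge1$ and

$$\frac4{p_{\min}}+\frac{16n\kappa^2}{p_{\min}^2}\le\frac{16n(\kappa+1)^2}{p_{\min}^2}\le16(\kappa+1)^2n^3\sum_{j\in[n]}\frac1{p_j^2}.\qquad\square$$

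## 4 Extensions and Final Remarks

The proof is complete. We record two by-products, both within the model of Section 2.

**Ordinary posted prices.** The adjustment $y$ enters only through Lemma 1. That lemma also holds when $y\equiv0$: a buyer whose bundle is available then buys only at nonnegative surplus and declines only at nonpositive surplus. Hence posting a minimizer of $L(\cdot\,;\mathbf b_t,t\mathbf p)$ with no adjustment also achieves (3), under arbitrary tie-breaking. For this guarantee, perturbing the prices is enough, and no lottery is needed. The original argument extends in the same way, with its own bound.

**An explicit constant.** Theorem 1 also holds with $\kappa$ equal to $\Delta(A)$, the largest absolute determinant of a square submatrix of $A$. In particular, $\kappa=1$ is valid when $A$ is totally unimodular.

To see this, note that the proof of Lemma 2 uses only two properties of $\mathbf h$:

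1. Each nonzero entry of $(\mathbf h,A^\top\mathbf h)$ has the sign of the corresponding entry for $\boldsymbol\mu-\boldsymbol\lambda$.
2. We have $c_j\ne0$ and $|c_k|\le\kappa|c_j|$ for all $k$.

The vectors with the first property form a pointed polyhedral cone containing $\boldsymbol\mu-\boldsymbol\lambda$, so some extreme ray has $c_j\ne0$. That ray is orthogonal to $m-1$ linearly independent columns of $[I\ A]$, which form a matrix $B$. It therefore has a generator with $c_k=\pm\det[B\ \mathbf a_k]$ for all $k$. Each such number is zero or, up to sign, a minor of $A$. Since $A$ is integral, $|c_j|\ge1$ and $|c_k|\le\Delta(A)$, which gives the second property.

**Future work.** Proposition 1 makes no assumption on how the types are generated. Extending the guarantee to dependent arrivals with long-run frequencies $\mathbf p$ thus reduces to bounding $\mathbb E[\tau]$. It would also be useful to have an equally short proof for buyers who choose among several bundles.
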